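# HindsightDFL: Blind Push Simulates Similarity-Aware Pull for Large Models on Mixing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized decentralized learning systems build similarity-aware overlays because oblivious push gossip dilutes the few peers that matter to each client. We ask whether this is a limit of push or only of averaging. We consider $N$ clients on a synchronous network of regular graphs that may be rewired adversarially in every round. Each client sends one model's worth of bits per round, and writes them before knowing who will receive them. Assume that gossip averaging mixes in $\tau$ rounds, and that $\tau$ and the degree are at most $N$. We give a deterministic protocol that delivers to every client its exact Top-$K$ aggregate over all peers, for any $K$, in $O(\tau\log N)$ rounds. It requires models with at least $2^{c\log^3N\log\log N}$ parameters, for an absolute constant $c$. For fixed $\varepsilon>0$, a large enough polynomial model size gives $O(\tau N^\varepsilon\log N)$ rounds. For general aggregation rules, $\Omega(\tau\log N)$ rounds are necessary on some networks of degree $N$. On randomly shuffled networks, our protocol takes $O(\log^2N)$ rounds for the larger models, while averaging and forwarding can need $\Omega(N)$. On those networks, when models are polynomially smaller than $N$, every protocol needs polynomially many rounds on a clustered learning task. The results are asymptotic and do not charge for local computation.

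**Additional Key Words and Phrases:** personalized decentralized learning, push gossip, dynamic networks, network coding, lower bounds

## 1 Introduction

In personalized decentralized federated learning (PDFL), each client aggregates the models of peers whose data resemble its own. Those peers are rarely its neighbors. SemanticDFL, by Dogani et al. [5], therefore builds a semantic overlay, searches it for the $K$ most similar models, and pulls them. Its motivation is a lower bound for graph-regularized objectives, which says that oblivious mixing leaves a persistent bias under clustered data. That bound concerns one family of objectives. It leaves open the question behind the design: *must a personalized system control whom it talks to?*

**Challenges.** On a static expander, clients can learn the graph and route along it [7]. The hard case is a graph that changes in every round, as in Epidemic Learning [4].

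- *No routes.* By the time a client learns of a link, the link is gone.
- *Unknown recipients.* With $C$ clusters, a blindly pushed model reaches a member of its own cluster with probability about $1/C$.
- *Limited bandwidth.* Sending every model to everyone takes $\Omega(N)$ rounds.

**Our Proposal.** *HindsightDFL* treats misdelivered data as side information. Each source scatters pieces of its outgoing data and learns afterwards where they landed. It then replaces that data by a string of XORs of half the length. Every client can recover its share from a small part of the new string and the pieces it happened to receive. After logarithmically many halvings, the string is short enough to send to everybody.

**Our Contribution.** We show that blind push can perform an arbitrary all-to-all exchange on any mixing network of regular graphs, if models are large enough (Theorem 1). It can therefore reproduce exactly the centralized Top-$K$ rule that semantic overlays approximate (Theorem 2). We know of no earlier sublinear round bound for blind exchange on graphs rewired in every round.

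**Our Findings.** Let a model have $M$ parameters and $d$ bits, and let each client send $d$ bits per round.

- **Large models need no overlay.** If the degree and the mixing time $\tau$ are at most $N$, and $M\ge 2^{c\log^3N\log\log N}$, exact aggregation takes $O(\tau\log N)$ rounds, independently of $K$. For general aggregation rules this is optimal on some networks of degree $N$ (Theorem 3).
- **Averaging is the obstacle.** On shuffled networks, protocols that only average or forward need $\Omega(C)$ rounds to give constant weight to a client's cluster-mates. This holds for any model size and any adaptive weights (Proposition 1).
- **Small models do need help from the network.** On shuffled networks, every protocol needs $\Omega(\min\{C,\sqrt{N/d}\})$ rounds to halve the error of local learning on a clustered task (Theorem 4).

## 2 Background and Related Work

### 2.1 Preliminaries

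We write $\log$ for the base-2 logarithm and $[n]=\{1,\dots,n\}$.

**Blind push.** There are $N$ clients with identifiers in $[N]$, each with $\Delta$ outgoing ports. In round $t$, every client writes a string of $\lfloor B/\Delta\rfloor$ bits on each port. We call $B$ the *bandwidth*. The network then chooses a directed multigraph $G_t$ with all in-degrees and out-degrees equal to $\Delta$, attaches the ports to its edges, and delivers the strings. Loops are allowed. The choice may depend on everything, including the strings. A client sees only the strings it receives.

The lazy gossip matrix of round $t$ is doubly stochastic:
$$P_t(u,v)=\tfrac12\mathbf 1\{u=v\}+\frac{\#\{\text{edges }u\to v\text{ in }G_t\}}{2\Delta}.$$

**Aggregation.** Client $i$ holds a model $w_i\in\mathcal Q^M$. Here $\mathcal Q$ is a fixed set of $2^\nu$ integers of magnitude at most $2^\nu$, so $d=\nu M$. An *aggregation rule* is any map from the Gram matrix $(\langle w_i,w_j\rangle)_{i,j}$ to a real $N\times N$ matrix $W$. Client $i$ must output $\sum_jW_{ij}w_j$, with each coordinate rounded to the nearest element of $\mathcal Q$ under a fixed tie-breaking rule. Examples are the cosine Top-$K$ softmax weights of [5], taken over all peers, and the attention weights of FedAMP [11].

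### 2.2 Related Work

**Topology-aware personalization.** PENS [16] and SemanticDFL [5] choose peers by similarity. Xu et al. [21] show that gossip personalizes when the topology is compatible with the data. We assume no relation between the two.

**Dynamic networks.** Network coding disseminates $N$ long messages to everyone in $O(N)$ rounds [8] in the adversarial model of Kuhn, Lynch and Oshman [12]. Fast expander routing is known for static graphs [7] and under a bounded number of edge deletions [9]. For independently moving nodes, the classical throughput–delay trade-offs are polynomial [15, 22]. They are proved for schemes that do not code across flows.

**Coding versus routing.** In static undirected networks with equal demands, coding improves completion time by at most a polylogarithmic factor [10]. It can improve throughput [24], and the worst-case factor is logarithmic [2]. On shuffled networks, our results separate $O(\log^2N)$ rounds from $\Omega(N)$.

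**Stale feedback and coded caching.** The idea of using delayed feedback to exploit overheard data is taken from Maddah-Ali and Tse [14]. Their scheme has a central transmitter and one phase per user. Theorem 3 adapts their converse. Our halving step is a coded caching scheme in the sense of Maddah-Ali and Niesen [13]. Zhang and Elia [23] combined caching with delayed feedback. Shanmugam et al. [19] reduced the number of pieces in coded caching by using the Ruzsa–Szemerédi graphs of Alon et al. [1]. Our shifts along nearly orthogonal directions follow the Ruzsa–Szemerédi construction of Fischer et al. [6].

**Beyond state-of-the-art.** The new step is to apply coded caching repeatedly to its own output, with caches placed blindly by gossip. This needs no server, no initial caches and no randomness in the network, and it uses only $O(\log N)$ feedback phases.

### 2.3 Motivation & Open Challenges

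Suppose a source pushes bits $x_1,x_2$, meant for clients 1 and 2, and each reaches the wrong client. Once the source learns this, the single bit $x_1\oplus x_2$ serves both. It no longer matters which of the two receives it. Thus a message that is useless on arrival can make later messages useful to more recipients.

We need to repeat this until one short message serves all $N$ clients. The difficulty is to keep both the side information and each client's remaining demand small throughout, without cutting models into exponentially many pieces.

### 2.4 Assumptions

Rounds are synchronous and delivery is reliable. Clients are honest and remain present. They know $N,\Delta,\tau,\mathcal Q,M$ and the aggregation rule. Local computation and storage are free.

### 2.5 Scope and Limitations

The required model size is far beyond present deployments, and we report no experiments. The protocol offers no privacy, since clients see pieces of all models. Its codes are found by exhaustive search. The lower bounds hold for the networks specified in Section 5, not for every network.

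## 3 HindsightDFL

### 3.1 Design Overview

The core task is *exchange*: every client has a separate message for every client. All $N$ sources run the same procedure in parallel, alternating a scatter step with a halving step. Put
$$h=\Delta\tau,\qquad n=hN,\qquad A=4hN.$$
A source cuts each outgoing message into $h$ *requests* of $f$ bits. It thus serves $n$ requests, of which each client owns $h$.

### 3.2 Blind Scatter

Each source $s$ creates $A$ *parcels*, labelled $(s,1),\dots,(s,A)$.

For $\tau$ rounds, a client holding $y$ parcels of source $s$ puts $\lfloor y/(2\Delta)\rfloor$ of them on each port, in label order, and keeps the rest. Each string also names its sender and port, so its recipient can record that edge.

For $\tau$ further rounds, each client writes all edge records it knows on every port.

### 3.3 Library Halving

A source's current data is a *library* $x\in\{0,1\}^L$ with $L\le kf$. Request $r$ asks for the bits in a publicly known set $D_r\subseteq[L]$ with $|D_r|\le f$. These sets may overlap.

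**Definition 1 (Halving code).** A halving code for $(D_1,\dots,D_n)$ consists of sets $S_1,\dots,S_A\subseteq[L]$ and, for every injection $a:[n]\to[A]$, the following:

- an $\mathbb F_2$-linear map $x\mapsto x'\in\{0,1\}^{L'}$ with $L'\le kf/2$;
- sets $D'_r\subseteq[L']$ with $|D'_r|\le f$, such that $x|_{D_r}$ is determined by $x'|_{D'_r}$ and $x|_{S_{a(r)}}$, for every $r$.

The parcels $x|_{S_1},\dots,x|_{S_A}$ are fixed before the injection is known. This order of quantifiers is what permits blind delivery.

### 3.4 Exchange

**Algorithm 1 (One run, for each source in parallel).**

1. Let $x$ be the concatenation of the $n$ requested strings, let $D_r$ be the positions of the $r$th, and set $k=n$.
2. While $k\ge8$:
   - (a) Take the first halving code, in a fixed enumeration, that meets the size bound of Lemma 2.
   - (b) Scatter the parcels $x|_{S_1},\dots,x|_{S_A}$. Clients store the parcels they end up with.
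   - (c) Match each client's $h$ requests, in order, to the $h$ lowest-labelled parcels it holds from this source. This defines the injection $a$.
   - (d) Replace $x,(D_r),k$ by $x',(D'_r),k/2$.
3. Scatter $A$ copies of $x$.
4. Each client decodes its requests by undoing the halvings in reverse order.

## 4 Theoretical Analysis

### 4.1 Setup and assumptions

**Assumption 1 (Mixing).** Every product of $\tau$ consecutive matrices $P_t$ has all entries at least $1/(2N)$. Moreover, $\Delta,\tau\le N$.

For example, if $\|P_t-\mathbf 1\mathbf 1^\top/N\|_2\le1-\chi$ in every round, the condition on products holds with $\tau=\lceil\ln(2N)/\chi\rceil$. Throughout, $N$ exceeds a sufficiently large absolute constant.

### 4.2 Scatter and halving

**Lemma 1 (Scatter).** *Under Assumption 1, let parcels have $\ell\ge A$ bits. Scatter needs bandwidth at most $c_1A\ell$, for an absolute constant $c_1$. After its $2\tau$ rounds, every client holds at least $h$ parcels of every source and knows the location of every parcel.*

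*Proof.* We use the usual rounding argument for diffusion [17]. Fix a source, and let the row vector $y_t$ count its parcels at each client after round $t$. Let $\phi_u\in[0,1)$ be the fractional part of $y_{t-1}(u)/(2\Delta)$. Then
$$y_t(v)=(y_{t-1}P_t)(v)+\Delta\phi_v-\sum_{\text{edges }u\to v}\phi_u .$$
The error term has magnitude at most $\Delta$. Multiplication by a doubly stochastic matrix does not increase the maximum norm. Hence
$$\|y_t-y_0P_1\cdots P_t\|_\infty\le\Delta\tau=h\qquad(t\le\tau).$$
Each client therefore ends with at least $A/(2N)-h=h$ parcels of this source.

Summing over sources and using double stochasticity, a client never holds more than $A+Nh\le2A$ parcels. A port thus carries at most $A/\Delta$ parcels, each with a label of $O(\log A)$ bits.

There are $N\Delta\tau\le A$ edge records of $O(\log A)$ bits each. They fit in $O(A\ell/\Delta)$ bits, because $\ell\ge A\ge\Delta\log A$. The product $P_{\tau+1}\cdots P_{2\tau}$ is positive, so every record reaches every client. Each client can then replay the deterministic forwarding rule. □

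**Lemma 2 (Halving with small parcels).** *Let $A\ge32$, $n\le A$, $0<\delta\le1$, and let $k\in[8,A]$ be real. Put*
$$m=\lceil4\delta^{-2}\ln A\rceil,\qquad F=(51/\delta^2)^m .$$
*If $f\ge(AF)^3$ and $L\le kf$, then any sets $D_1,\dots,D_n\subseteq[L]$ of size at most $f$ have a halving code with $|S_a|\le5A^{18\delta}f$ for all $a$.*

*Proof.* We give each library position a Gaussian label, and let each parcel contain the positions whose labels lie in a half-space. A request shifts the labels of the bits it wants into its own half-space. Bits whose shifted labels are close are XORed together. The half-spaces have nearly orthogonal normals, so one request's shift is almost invisible to the others.

*Step 1: Geometry.* Choose unit vectors $v_1,\dots,v_A\in\mathbb R^m$ with $|\langle v_a,v_b\rangle|\le\delta$ for $a\ne b$. They exist because, for random vectors in $\{\pm m^{-1/2}\}^m$, a pair fails with probability at most $2e^{-m\delta^2/2}\le2A^{-2}$.

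Put $\lambda=\sqrt{\ln A}$. Partition $\mathbb R^m$ into cubes of diameter $\delta\lambda$. Their side is $\delta\lambda/\sqrt m\ge\delta^2/3$. Call a cube a *cell* if it meets the ball of radius $3\sqrt m$ about the origin. All cells lie in the ball of radius $4\sqrt m$, whose volume is at most $(4\sqrt{2\pi e})^m\le17^m$. So there are at most $F$ cells.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$, and let $\bar\Phi$ be the standard normal upper tail. Put $Q=k/4$ and define $\xi\ge0$ by $\bar\Phi(\xi)=1/Q$. Then $\xi\le\sqrt2\lambda$, so $\xi+1\le2\lambda$. The hazard rate $-(\ln\bar\Phi)'$ is increasing, and at $\xi\ge0$ it is at most $\xi+1$. Consequently
$$\bar\Phi(\xi-9\delta\lambda)\le\bar\Phi(\xi)\,e^{9\delta\lambda(\xi+1)}\le A^{18\delta}/Q.\tag{1}$$

*Step 2: Labels and parcels.* For each $p\in[L]$, draw $g_p\sim\mu$. For each pair $(p,a)\in[L]\times[A]$, draw a standard normal $y_{p,a}$ conditioned on $y_{p,a}\ge\xi$. All draws are independent. Define
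$$z_{p,a}=g_p+\bigl(y_{p,a}-\langle g_p,v_a\rangle\bigr)v_a,\qquad S_a=\{p:\langle g_p,v_a\rangle\ge\xi-9\delta\lambda\}.$$
The law of $z_{p,a}$ is $\mu$ conditioned on $\langle z,v_a\rangle\ge\xi$. In particular, it is at most $Q\mu$.

Call $(p,a)$ *good* if $|y_{p,a}-\langle g_p,v_a\rangle|\le8\lambda$ and $\|z_{p,a}\|\le3\sqrt m$, and *bad* otherwise. We have $\bar\Phi(4\lambda)\le A^{-8}$ and $\mu\{\|z\|>3\sqrt m\}\le e^{-2m}\le A^{-8}$. A pair is therefore bad with probability at most $(2Q+2)A^{-8}\le1/(2A)$.

*Step 3: Fixing the randomness.* We claim that some outcome satisfies the following for all $r\in[n]$, all $a\in[A]$ and all cells $\Gamma$:

1. $|S_a|\le4A^{18\delta}f+f$.
2. At most $f/A$ positions $p\in D_r$ have $(p,a)$ bad.
3. At most $Q\mu(\Gamma)f+f/F$ positions $p\in D_r$ have $z_{p,a}\in\Gamma$.

Each count is a sum of indicators that are independent across $p$. By (1) and Step 2, the means are at most $4A^{18\delta}f$, $f/(2A)$ and $Q\mu(\Gamma)f$, respectively. Hoeffding's inequality bounds the failure probabilities by $e^{-2f/A}$, $e^{-f/(2A^2)}$ and $e^{-2f/F^2}$. Each is at most $e^{-AF}$, and there are at most $3A^2F<e^{AF}$ conditions. Fix an outcome satisfying all of them. No injection has been chosen so far.

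*Step 4: Encoding.* Now let $a:[n]\to[A]$ be any injection. For each cell $\Gamma$ and request $r$, list in increasing order the positions $p\in D_r$ such that $(p,a(r))$ is good and $z_{p,a(r)}\in\Gamma$. The string $x'$ contains two kinds of bits:

- For each $\Gamma$ and each $j$ up to the length of the longest list at $\Gamma$, it contains the XOR of the bits at the $j$th positions of these lists. Shorter lists are skipped.
- For each $r$ and each $p\in D_r$ with $(p,a(r))$ bad, it contains a copy of $x_p$.

Conditions 2 and 3 give
$$L'\le\sum_\Gamma\bigl(Q\mu(\Gamma)f+f/F\bigr)+nf/A\le(Q+2)f\le kf/2 .$$
Let $D'_r$ index the bits of $x'$ to which request $r$ contributes. Then $|D'_r|=|D_r|\le f$.

*Step 5: Decoding.* Suppose request $r$ contributes position $p$ to an XOR, and another request $r'$ contributes position $q$. Write $a=a(r)$ and $b=a(r')$, so $a\ne b$. The points $z_{p,a}$ and $z_{q,b}$ share a cell, and $(q,b)$ is good. Hence
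$$\begin{aligned}\langle g_q,v_a\rangle&=\langle z_{q,b},v_a\rangle-\bigl(y_{q,b}-\langle g_q,v_b\rangle\bigr)\langle v_b,v_a\rangle\\&\ge\langle z_{p,a},v_a\rangle-\delta\lambda-8\lambda\delta\ \ge\ \xi-9\delta\lambda .\end{aligned}$$
Thus $q\in S_a$. The parcel of request $r$ contains every other term of the XOR, and removing those terms leaves $x_p$. Bits from bad pairs are read directly. □

### 4.3 Round complexity

**Theorem 1 (Blind exchange).** *There is an absolute constant $c_0$ with the following property. Let $1/\log N\le\varepsilon\le1$ and*
$$d\ge N^{c_0\varepsilon^{-2}\log(2/\varepsilon)}.$$
*A deterministic blind push protocol with bandwidth $d$ delivers an arbitrary message of at most $2d/N$ bits from every client to every client, on every network satisfying Assumption 1, in $O(\tau N^\varepsilon\log N)$ rounds.*

*Proof.* Put $\delta=\varepsilon/72$ and $\Lambda=A^{18\delta}$. Since $A\le N^4$, we have $\Lambda\le N^\varepsilon$. Set
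$$f=\Bigl\lfloor\frac{d}{8c_1A\Lambda}\Bigr\rfloor,\qquad\ell=\lfloor8\Lambda f\rfloor .$$
In Lemma 2, $\log F=O(\varepsilon^{-2}\log(2/\varepsilon)\log N)$. So $f\ge(AF)^3$ if $c_0$ is large enough, and then also $\ell\ge A$.

Run Algorithm 1 with parcels padded to $\ell$ bits. We maintain the following invariant for each source:

- The library has length at most $kf$.
- The sets $D_r$ have size at most $f$ and are known to all clients.
- The owner of request $r$ can compute its original string from $x|_{D_r}$ and its stored parcels.

The invariant holds initially. Suppose it holds at the start of an iteration. Lemma 2 supplies a halving code whose parcels fit in $\ell$ bits. Halving codes are finite objects and do not depend on $x$, so all clients select the same one. By Lemma 1, scatter uses bandwidth $c_1A\ell\le d$, and the injection in step 2(c) exists and is known to all. Definition 1 then restores the invariant with $k/2$ in place of $k$.

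When $k<8$, the whole library fits in a parcel. Step 3 gives it to every client, and decoding succeeds by the invariant.

One run uses at most $\log n=O(\log N)$ scatters, and hence $O(\tau\log N)$ rounds. It delivers $hf=Af/(4N)=\Omega(d/(N\Lambda))$ bits per ordered pair. Therefore $O(\Lambda)$ runs suffice. □

**Theorem 2 (Exact similarity-aware aggregation).** *Let $1/\log N\le\varepsilon\le1$ and $M\ge N^{c_0\varepsilon^{-2}\log(2/\varepsilon)}$. Under Assumption 1, every aggregation rule can be computed exactly by deterministic blind push with bandwidth $d$ in $O(\tau N^\varepsilon\log N)$ rounds. In particular, $O(\tau\log N)$ rounds suffice when $M\ge2^{c\log^3N\log\log N}$, for an absolute constant $c$.*

*Proof.* We may assume $c_0\ge4$. As in a standard reduce-scatter, divide the coordinates into $N$ blocks of at most $\lceil M/N\rceil$ entries. A block has at most $2d/N$ bits. Apply Theorem 1 three times.

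1. Every client sends block $j$ of its model to client $j$.
2. Client $j$ computes the Gram matrix of the $N$ blocks it holds and sends it to everyone. This matrix has at most $N^2(2\nu+\log M+2)\le2d/N$ bits, since $M\ge N^4$. Every client sums these matrices and computes $W$.
3. Client $j$ computes and rounds block $j$ of each client's aggregate, and sends it to that client.

For the last assertion, take $\varepsilon=1/\log N$. □

**Remark 1 (Training).** Consider a PDFL method that alternates local updates with an aggregation rule on models stored in $\mathcal Q^M$. Under the hypotheses of Theorem 2, blind push reproduces its iterates exactly. For a Top-$K$ rule, Recall@$K$ equals 1, with no assumption on the data.

## 5 Lower Bounds for Oblivious Overlays

### 5.1 Shuffled networks

Fix any $\Delta$-regular multigraph $H$. Let $X_t(u)$ be the tuple of strings that $H$ would deliver to $u$ in round $t$. We call it an *inbox*; it has at most $B$ bits. A *shuffled network* draws a fresh uniform permutation $\sigma_t$ and gives client $i$ the inbox $X_t(\sigma_t(i))$. For $\Delta=1$, this is push along a random permutation.

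**Lemma 3.** *With probability at least $1-4/N$, a shuffled network with $\Delta\le N$ satisfies Assumption 1 during its first $N^2$ rounds, with $\tau=\lceil6\log N\rceil$.*

*Proof.* Let $y\perp\mathbf 1$ be a row vector. Then $yP_t=(y+y'\Pi)/2$, where $y'\perp\mathbf 1$, $\|y'\|\le\|y\|$, and $\Pi$ is a uniform permutation matrix. The cross term has mean zero, so $\mathbb E\|yP_t\|^2\le\|y\|^2/2$.

Each row of a product of $\tau$ matrices thus has expected squared distance at most $N^{-6}$ from the uniform vector. By Markov's inequality, its distance exceeds $1/(2N)$ with probability at most $4N^{-4}$. Take a union bound over $N$ rows and $N^2$ windows. □

### 5.2 Averaging and forwarding

Partition the clients into $C$ clusters of equal size $N/C\ge2$, and let $c(i)$ be the cluster of $i$.

In a *mixing protocol*, every number a client sends or outputs belongs to one coordinate. It is a convex combination of the client's own value and received values for that coordinate. The weights may depend arbitrarily on the data and on the past. This class includes forwarding and similarity-weighted averaging, of whole models or of segments.

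Unrolling the combinations expresses coordinate $q$ of client $i$'s output as $\sum_jW^q_{ij}w_{j,q}$.

**Proposition 1 (Dilution under adaptive mixing).** *On a shuffled network, let every inbox contain at most $bM$ numbers. After $T$ rounds, every mixing protocol satisfies*
$$\frac1{NM}\sum_{i,q}\mathbb E\sum_{j\ne i:\ c(j)=c(i)}W^q_{ij}\ \le\ \frac{bT}{C}.$$

*Proof.* Each transmitted number has a probability vector $\alpha$ of weights on the clients. Write $\alpha(c)$ for its mass on cluster $c$. The inner sum is at most the sum of $\alpha(c(i))$ over the numbers for coordinate $q$ received by $i$.

Given the past, each client's inbox is uniform. Also, $N^{-1}\sum_i\alpha(c(i))=1/C$ for every $\alpha$. Each round therefore adds at most $bM/C$ in expectation, averaged over clients. Sum over rounds and divide by $M$. □

With $C=N/2$ and $b=1$, giving constant weight to one's partner takes $\Omega(N)$ rounds. For large models, Theorem 2 and Lemma 3 do this in $O(\log^2N)$ rounds with high probability.

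### 5.3 Arbitrary protocols

The next two theorems allow arbitrary randomized protocols and arbitrary coding. Their proofs are in Appendix A.

**Theorem 3 (The logarithmic factor is necessary).** *For every $\tau\le N$, there is a random network with $\Delta=N$ that always satisfies Assumption 1, and an aggregation rule, with the following property. Any protocol in which each client is correct with probability at least $2/3$, on every input, needs*
$$T\ge\tau\,\frac{2d/3-1}{B}\,\ln\lfloor N/2\rfloor$$
*rounds.*

For small models, we use the following *clustered task*. Each cluster has an independent uniform target $\theta_c\in\{\pm1\}^d$. Client $i$'s model is $\theta_{c(i)}$ with each coordinate flipped independently with probability $1/4$. The *error* is the expected fraction of target coordinates that a client gets wrong, averaged over clients.

A client on its own has error $1/4$. The Top-$K$ rule, with $K=N/C-1$ and uniform weights on the client and its selected peers, has error at most
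$$e^{-N/(8C)}+N^2e^{-d/128}.\tag{2}$$
Indeed, inner products have mean $d/4$ within clusters and $0$ across clusters. By Hoeffding's inequality, the second term bounds the probability that any of them falls on the wrong side of $d/8$. The first term bounds the error of a majority vote within a cluster.

**Theorem 4 (Small models).** *On a shuffled network, every $T$-round protocol with bandwidth $B$ has error at least*
$$\frac14-\sqrt{\frac{TB}{Cd}}-2T\sqrt{\frac BN}$$
*on the clustered task, even if all cluster memberships are public. For $B=d$, error at most $1/8$ requires $T\ge\min\{C/256,\ \sqrt{N/d}/32\}$.*

**Corollary 1 (Model size decides).** *Consider the clustered task with $N=C^2\to\infty$ and $B=d$, on a shuffled network with $\Delta\le N$.*

1. *If $\log^2N\le d\le N^{1-\gamma}$ for fixed $\gamma\in(0,1)$, the Top-$K$ rule has error $o(1)$, but every blind protocol needs $\Omega(N^{\gamma/2})$ rounds to reach error $1/8$.*
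2. *If $d\ge2^{c\log^3N\log\log N}$, blind push reaches error $o(1)$ in $O(\log^2N)$ rounds.*

*Proof.* Combine (2) with Theorem 4 for the first claim, and with Theorem 2 and Lemma 3 for the second. □

## 6 Conclusion

For sufficiently large models, a network of regular graphs on which gossip mixes quickly also supports exact similarity-aware aggregation, even if nobody can choose or predict a neighbor. The overhead is a logarithmic factor over the mixing time. On shuffled networks, dilution is unavoidable for averaging, and for all protocols when models are small.

Two questions remain. We do not know whether a fixed polynomial model size permits polylogarithmic time. We also do not know whether $O(\log^2N)$ rounds is optimal on shuffled networks of constant degree.

## References

[1] N. Alon, A. Moitra, and B. Sudakov. 2012. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*.

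[2] C. Cao. 2026. A Θ(log k) worst-case gap between network coding and fractional routing in undirected multiple-unicast networks. arXiv:2612.40124.

[3] T. Cover and J. Thomas. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

[4] M. de Vos, S. Farhadkhani, R. Guerraoui, A.-M. Kermarrec, R. Pires, and R. Sharma. 2023. Epidemic learning: Boosting decentralized learning with randomized communication. In *NeurIPS*.

[5] J. Dogani, M. Khastkhodaei, F. Khunjush, and N. Laoutaris. 2026. SemanticDFL: Similarity-aware pull-based personalized decentralized federated learning. *Proc. ACM Meas. Anal. Comput. Syst.* 10, 2, Article 51.

[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. In *STOC*.

[7] M. Ghaffari, F. Kuhn, and H.-H. Su. 2017. Distributed MST and routing in almost mixing time. In *PODC*.

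[8] B. Haeupler and D. Karger. 2011. Faster information dissemination in dynamic networks via network coding. In *PODC*.

[9] B. Haeupler and A. Paramonov. 2026. Expander routing under adversarial deletions via temporal aggregation. arXiv:2611.03457.

[10] B. Haeupler, D. Wajc, and G. Zuzic. 2020. Network coding gaps for completion times of multiple unicasts. In *FOCS*.

[11] Y. Huang et al. 2021. Personalized cross-silo federated learning on non-IID data. In *AAAI*.

[12] F. Kuhn, N. Lynch, and R. Oshman. 2010. Distributed computation in dynamic networks. In *STOC*.

[13] M. A. Maddah-Ali and U. Niesen. 2014. Fundamental limits of caching. *IEEE Trans. Inf. Theory* 60, 5.

[14] M. A. Maddah-Ali and D. Tse. 2012. Completely stale transmitter channel state information is still very useful. *IEEE Trans. Inf. Theory* 58, 7.

[15] M. Neely and E. Modiano. 2005. Capacity and delay tradeoffs for ad hoc mobile networks. *IEEE Trans. Inf. Theory* 51, 6.

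[16] N. Onoszko, G. Karlsson, O. Mogren, and E. Listo Zec. 2021. Decentralized federated learning of deep neural networks on non-IID data. In *FL-ICML*.

[17] Y. Rabani, A. Sinclair, and R. Wanka. 1998. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In *FOCS*.

[18] D. Russo and J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

[19] K. Shanmugam, A. Tulino, and A. Dimakis. 2017. Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs. In *ISIT*.

[20] A. Xu and M. Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*.

[21] V. Xu, L. Wang, C. Leng, and F. He. 2026. Data-topology compatibility enables personalization in decentralized learning. arXiv:2610.15126.

[22] L. Ying, S. Yang, and R. Srikant. 2008. Optimal delay–throughput tradeoffs in mobile ad hoc networks. *IEEE Trans. Inf. Theory* 54, 9.

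[23] J. Zhang and P. Elia. 2016. The synergistic gains of coded caching and delayed feedback. arXiv:1604.06531.

[24] X. Zhang, B. Li, and Z. Li. 2026. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367.

## A Proofs of the Information-Theoretic Bounds

Information is measured in bits, and $\rho$ denotes all of the protocol's random bits.

### A.1 Proof of Theorem 3

In rounds divisible by $\tau$, use the shuffled complete graph with loops. Call these rounds *active*. In all other rounds, use only loops. Every product of $\tau$ consecutive gossip matrices equals $(I+\mathbf 1\mathbf 1^\top/N)/2$, so Assumption 1 holds.

In this proof, let $n=\lfloor N/2\rfloor$. Use a constant rule that assigns $w_{n+i}$ to client $i$, for $i\le n$. Make the models $V_i=w_{n+i}$ independent and uniform, and fix all other models.

Let $Y_i$ be the sequence of inboxes of client $i$ in active rounds. Its output is a function of $Y_i$ and $\rho$. Let $\mathcal S$ consist of $\rho$ and all permutations. Define
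$$a_k=H(Y_{[k]}\mid V_{[k-1]},\mathcal S),\qquad b_k=H(Y_{[k]}\mid V_{[k]},\mathcal S).$$
Fano's inequality gives
$$a_k-b_k=I(V_k;Y_{[k]}\mid V_{[k-1]},\mathcal S)\ge2d/3-1.\tag{3}$$

Next we show that $b_k/k\ge a_{k+1}/(k+1)$ for $k<n$. For an active round $t$, put $\mathcal C_t=(Y^{<t}_{[k+1]},V_{[k]},\mathcal S)$. The permutations from round $t$ onward are independent of the inboxes $X_t$, the models and the entire past. Hence $H(Y^t_U\mid\mathcal C_t)$ is the same for all $k$-subsets $U$ of $[k+1]$.

Han's inequality [3] says that the average entropy of $k$ out of $k+1$ variables is at least $k/(k+1)$ times their joint entropy. Combining it with the chain rule, and the fact that conditioning reduces entropy, gives
$$b_k\ge\sum_tH(Y^t_{[k]}\mid\mathcal C_t)\ge\frac k{k+1}\sum_tH(Y^t_{[k+1]}\mid\mathcal C_t)=\frac k{k+1}\,a_{k+1}.$$

Divide (3) by $k$ and sum. The terms telescope, so
$$(2d/3-1)\sum_{k=1}^n\frac1k\le\sum_{k=1}^n\frac{a_k-b_k}{k}\le a_1\le\frac{TB}{\tau}.$$
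The harmonic sum is at least $\ln n$, which proves the theorem. □

### A.2 Proof of Theorem 4

We compare every client with one fictitious observer who samples a random inbox in each round. The comparison bounds how much the protocol can exploit past permutations. It uses the information-usage method of [18, 20].

Let $\omega$ consist of the targets, the models and $\rho$. The inboxes $X_t$ are functions of $(\omega,\sigma_{<t})$. Put $Y_i^t=X_t(\sigma_t(i))$.

Client $i$'s output is a function of $w_i$, $\rho$ and its $T$ inboxes. Extend this function arbitrarily to all inbox sequences, and let $e_i(\omega;y_1,\dots,y_T)\in[0,1]$ be its fraction of wrong coordinates.

Draw $U_1,\dots,U_T$ independently and uniformly from $[N]$. The observer sees $Z_t=X_t(U_t)$. Writing $Z=(Z_1,\dots,Z_T)$, we have $H(Z)\le TB$. Define
$$E_t=\frac1N\sum_i\mathbb E\,e_i(\omega;Y_i^1,\dots,Y_i^t,Z_{t+1},\dots,Z_T).$$
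The protocol's error is $E_T$.

*Step 1: Clients do little better than the observer.* Fix $t$ and condition on $(\omega,\sigma_{<t})$. For a permutation $\sigma$ and a sequence $z$ of later inboxes, put
$$S(\sigma,z)=\sum_ie_i\bigl(\omega;Y_i^{<t},X_t(\sigma(i)),z\bigr).$$
Let $\sigma'$ be an independent uniform permutation. Since $U_t$ is uniform and independent of $(\omega,\sigma_{<t},Z_{>t})$, averaging over the conditioning gives
$$NE_t=\mathbb E\,S(\sigma_t,Z_{>t}),\qquad NE_{t-1}=\mathbb E\,S(\sigma',Z_{>t}).$$

For fixed $z$, a transposition changes $S$ by at most 2. Reveal $\sigma'$ one value at a time. Each Doob martingale increment then lies in an interval of length 2, and Hoeffding's lemma gives
$$\mathbb E\,e^{\beta(S(\sigma',z)-\mathbb ES(\sigma',z))}\le e^{\beta^2N/2}\qquad(\beta\in\mathbb R).$$

Apply the Donsker–Varadhan inequality
$$\mathbb E_P\varphi\le(\ln2)\,D(P\|P')+\ln\mathbb E_{P'}e^\varphi .$$
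Here $P$ is the conditional joint law of $(\sigma_t,Z_{>t})$, $P'$ is the product of its marginals, and $\varphi(\sigma,z)=\beta(S(\sigma,z)-\mathbb ES(\sigma',z))$. Optimize over $\beta$, and average over the conditioning using Jensen's inequality. Since $Z_{>t}$ is a function of $Z$, this yields
$$|E_t-E_{t-1}|\le\sqrt{2I_t/N},\qquad I_t=I(\sigma_t;Z\mid\omega,\sigma_{<t}).$$
By the chain rule, $\sum_tI_t\le H(Z)\le TB$. Cauchy–Schwarz now gives
$$|E_T-E_0|\le2T\sqrt{B/N}.\tag{4}$$

*Step 2: One observer cannot serve all clusters.* Split the clients into $N/C$ groups, each with one client from every cluster. Within a group, the pairs $(\theta_{c(i)},w_i)$ are mutually independent and independent of $\rho$. Therefore
$$\sum_{i\text{ in the group}}I(\theta_{c(i)},w_i;Z\mid\rho)\le H(Z)\le TB .$$
Given $(w_i,\rho)$, the coordinates of $\theta_{c(i)}$ are independent. Hence the quantities $J_{i,q}=I(\theta_{c(i),q};Z\mid w_i,\rho)$ satisfy
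$$\sum_qJ_{i,q}\le I(\theta_{c(i)};Z\mid w_i,\rho)\le I(\theta_{c(i)},w_i;Z\mid\rho).$$
Their average over $i$ and $q$ is thus at most $TB/(Cd)$.

If $Z$ were conditionally independent of $\theta_{c(i),q}$ given $(w_i,\rho)$, every guess based on $(w_i,\rho,Z)$ would err with probability at least $1/4$. By Pinsker's inequality, the true error probability is at least $1/4-\sqrt{J_{i,q}}$. Jensen's inequality gives
$$E_0\ge\frac14-\sqrt{\frac{TB}{Cd}} .$$
Together with (4), this proves the error bound. If the error is at most $1/8$, one of the two subtracted terms is at least $1/16$, which gives the stated bound on $T$. □
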